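# A Well-Connected Hipster Sets Fashion Swinging: Popularity Cycles on Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fashions often move in one direction for a long time, reach an extreme, and swing back. Golman, Jain and Saraf proposed that popularity cycles arise when people want to resemble their network neighbors without duplicating them. We prove that their game can generate periodic swings of a whole society. We consider one-dimensional styles, best-reply dynamics, a uniqueness weight greater than one, and a narrow initial range of styles. The network is sparse and random, with bounded out-degrees that include one and two. We add a single person, with the same preferences, who observes $K$ people and is observed by any fixed positive fraction of the population. Let $K\to\infty$, with a population of at least $K^3$ and a range of styles whose length $L$ lies between a fixed power of $\ln K$ and $\exp((\ln K)^{1/3})$. Then almost everyone travels together from one end of the range to the other and back. The limiting path is a triangle wave of period $2L\ln\ln K/\ln K$, whatever the other parameters. We also give deterministic network conditions, which allow clustering and mutual links, under which the same swings occur.

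**Keywords**: Conformity | Fashion Cycles | Games on Social Networks | Momentum | Uniqueness

## Introduction

Changes in fashion have a direction. Richardson and Kroeber (1940) found that the dimensions of women's dresses drift one way for decades before turning back. Robinson (1961) stressed the tendency of styles to run to extremes. Lieberson (2000) described a ratchet effect, in which tastes keep moving because a step backward would look dated. Can such movements arise among people who have no preferred direction and who respond only to what others are wearing now?

Golman, Jain and Saraf (2019) offered a parsimonious theory of cultural change. Each person wants to be close to the average style of the people he observes, and dislikes matching any of them exactly. They proved that a well-mixed population settles into equilibrium and that a directed triangle has no pure equilibrium. In simulations on directed networks of 100 people, the dynamics almost never converged. The later journal version also reports momentum in the simulated dynamics (Golman et al., 2022).

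These results leave open the question that motivates the theory. People can change their styles forever while their changes cancel in the aggregate. A popularity cycle requires a large population to move together, to keep its direction, and to come back.

Here we prove that the game produces all three. We add one well-connected individual, whom we call the hipster, to a sparse random network. For one-dimensional styles and best-reply dynamics, in a limit where she observes many people and the range of styles grows at a suitable rate, we find the path of the whole society. It crosses the range at constant speed and reverses at each end.

Earlier theories obtain cycles from competing social classes (Karni and Schmeidler, 1990), from a designer who sells status signals (Pesendorfer, 1995), or from delayed reactions in a two-style population with anticonformists (Touboul, 2019). In two-style network games between conformists and rebels, cycles have been found in approximating differential equations (Zhang et al., 2018; Cao et al., 2026). Our result concerns the exact stochastic process on a fixed network, with many styles and a common utility function.

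Two mathematical ideas from elsewhere are relevant. A greedy server on the line acquires a lasting direction because it depletes the region behind it (Foss et al., 2015), and our mechanism is related. We also use the standard representation of asynchronous averaging by backward random walks (see Elboim et al., 2022).

## Model 1: Identity Expression without a Prominent Individual

We use the network game of Golman, Jain and Saraf in one dimension. Person $i$ wears a style $x_i\in\{0,\dots,L\}$ and observes a nonempty set $\eta(i)$ of other people, his neighbors. His utility is

$$u_i=-\bigl(x_i-\bar x_{\eta(i)}\bigr)^2-\lambda\,\#\{j\in\eta(i):x_j=x_i\},\tag{1}$$

where $\bar x_{\eta(i)}$ is his neighbors' mean style. We assume $\lambda>1$ throughout.

**Definition 1 (Best-reply dynamics).** Each person has an independent Poisson clock of rate one. When it rings, he keeps his style if it maximizes (1), and otherwise adopts a uniformly random maximizer. Initial styles are independent and uniform on a window of $w$ consecutive styles, where $w\ge1$ is fixed.

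This is one of the better-reply dynamics allowed in the original model. The case $w=1$ is a society that begins in unanimity.

## Results: Social Dynamics without a Prominent Individual

**Theorem 1.** *Fix $L$, center the initial window at $L/2$, and let the population size $N$ tend to infinity. Suppose out-degrees are bounded and nobody is observed by more than $N^{o(1)}$ people. Then the mean style converges in probability to $L/2$, uniformly on every bounded time interval.*

All proofs are in the Supplementary Materials. Theorem 1 is an elementary benchmark. Individuals may change constantly, but over a fixed horizon their changes cancel. We next change the network so that they do not.

## Model 2: Identity Expression with a Hipster

There are $N$ *ordinary* people and one *hipster*, labeled $0$. Fix $\alpha\in(0,1)$ and a distribution $(p_1,\dots,p_\Delta)$ of out-degrees with $p_1,p_2>0$.

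**Definition 2 (Random network with a hipster).** Independently, each ordinary person draws his number of neighbors from $(p_1,\dots,p_\Delta)$. With probability $\alpha$, one of these neighbors is the hipster. The others form a uniformly random set of other ordinary people. The hipster observes a uniformly random set $O$ of $K$ ordinary people.

The hipster has the same utility function and clock rate as everyone else. Her audience share $\alpha$ may be small, and $K$ may be negligible compared with $N$. A single individual with a positive share of all links is a documented feature of some online networks (Bhamidi et al., 2015).

Write

$$\ell=\ln K,\qquad v=\frac{\ln K}{\ln\ln K},\qquad H=\exp(\ell^{1/3}).$$

Let $Z(y)$ be the distance from $y$ to the nearest even integer. This is a triangle wave of period two with values in $[0,1]$.

## Results: Social Dynamics with a Hipster

**Theorem 2.** *Suppose people follow best-reply dynamics on the random network of Definition 2. There is a constant $b$, depending only on the fixed parameters, with the following property. Let $K\to\infty$ with $N\ge K^3$ and $\ell^b\le L\le H$. There is a random sign $\sigma$ such that, for all fixed $M,\varepsilon>0$, with probability tending to one at least $(1-\varepsilon)N$ people satisfy*

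$$\left|\frac{x_i(t)}{L}-Z\!\left(\frac{x_0(0)+\sigma vt}{L}\right)\right|\le\varepsilon\qquad\text{for all }0\le t\le \frac{ML}{v}.$$

Theorem 2 says that society swings across the entire range of styles with asymptotic period $2L/v$. Any band of $\delta L$ styles, with $0<\delta<1$ fixed, is worn by almost everyone at one point in each cycle and by almost nobody at another. To leading order the period does not depend on $\lambda$, on $\alpha$, or on the degree distribution. If the initial window is centered, symmetry makes the first direction an asymptotically fair coin toss.

For a given accuracy, $K$, $L$ and the time horizon can all be fixed while $N\to\infty$. The two theorems can therefore be compared directly. From a centered start, the mean style stays put when $\alpha=0$. For any $\alpha>0$, it crosses the range repeatedly when $K$ and $L$ are suitably large.

The explanation has three parts.

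* **The recent past is crowded.** The hipster's imitators, and their imitators, fill every style between those she has recently worn. Some are slow to move on. She must therefore choose a style outside this interval.
* **Conformity chooses the side.** The mean of her neighbors follows her fairly quickly, while the slowest imitators remain far behind. The front of the crowded interval is closer to the mean than the back, so she moves forward again.
* **The fastest imitators set the pace.** A chain of $r$ people, each observing only the previous one, can get $r$ styles ahead of her if its members revise in order. Up to factors exponential in $r$, this has probability $1/r!$. Solving $r!=K$ gives $r\sim v$.

The proof uses only three properties of the network, stated as (C1)–(C3) in *Materials and Methods*. That section also defines the hipster's *followers*, who make up almost the whole population in Theorem 2.

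**Theorem 3.** *Fix $\lambda>1$, $w$, and the constants $\Delta,A$ in (C1)–(C3). There is $a\ge2$ such that, for every $\varepsilon>0$, the following holds for best-reply dynamics with probability tending to one as $K\to\infty$. The convergence is uniform over $\ell^{2a}\le L\le H$ and over networks of any size satisfying (C1)–(C3).*

*The period $[0,H]$ divides into alternating pauses and sweeps, beginning with a pause and cut off at time $H$, such that:*

1. *A pause lasts at most $\ell^a$, and during it the hipster's style varies by at most $\ell^a$.*
2. *During a sweep, every ring of her clock moves her in the same direction. A completed sweep ends within $\ell^a$ of the corresponding end of the range. Successive sweeps have opposite directions.*
3. *For times $t<t'$ in the same sweep,*
$$\Bigl|\,|x_0(t')-x_0(t)|-v(t'-t)\Bigr|\le\varepsilon v(t'-t)+\ell^a.$$
4. *At least a fraction $1-\varepsilon$ of her followers stay within $\ell^a$ of her style throughout $[0,H]$.*

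## Discussion

Our results derive a ratchet effect from the motives of conformity and uniqueness. Nobody in the model remembers old styles or dislikes them for being old. The slow adopters who still wear those styles serve as the memory. Uniqueness keeps the hipster away from them, and conformity makes her keep her direction. She turns around when there is no room left to go forward.

The theory also yields a comparative prediction. The period is proportional to the width of the range of styles, and it shortens only slowly as the trendsetter observes more people.

The results are asymptotic, and the proofs give no useful numerical threshold for $K$. They cover a growing number of cycles but not infinite time. They do not settle what happens on the 100-person networks simulated by Golman, Jain and Saraf. Competing hipsters, multidimensional styles, other better-reply rules, and initial styles spread over the whole range remain open.

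## Materials and Methods

### Attention Walks

The *attention walk* from $i$ steps repeatedly to a uniformly random neighbor of the current person. Let $T_i$ be the number of steps it takes to reach the hipster. Given a constant $A\ge1$, put $n_0=\lceil3A\ell\rceil$. An ordinary person is a *follower* if $\Pr(T_i>n_0)\le1/L$.

### Chains and Combs

A *fan* is a person who observes only the hipster. A *chain* of length $r$ is a list of $r$ people in which the first is a fan and each later member observes only his predecessor.

Let $m=\lceil\log_2L\rceil$. A *comb* with tail length $r\ge0$ consists of the following distinct people, in this order:

* fans $c_0,f_1,\dots,f_m$;
* a spine $c_1,\dots,c_m$, where $c_j$ observes exactly $c_{j-1}$ and $f_j$;
* a tail $e_1,\dots,e_r$, where $e_j$ observes only $e_{j-1}$, and $e_0=c_m$.

Other people may observe the members of a chain or comb.

### The Network Conditions

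The hipster observes a set $O$ of $K$ ordinary people, and:

**(C1)** Each ordinary person has between $1$ and $\Delta$ neighbors.

**(C2)** For all integers $0\le n\le\ell^2$,
$$\frac1K\sum_{i\in O}\Pr(T_i>n)\le\ell e^{-n/A}+K^{-2}.$$

**(C3)** For each chain length $1\le r\le v$, and for each comb tail length $0\le r\le40$, there are at least $Ke^{-Av}$ disjoint copies whose last member lies in $O$.

These conditions allow clustering and mutual links. Indeed, take any network satisfying (C1) in which everyone has a path of bounded length to the hipster. Its attention walks have exponential tails. Adding $o(K)$ people as chains and combs, and letting the hipster observe their last members, gives (C2) and (C3) for a suitable $A$. In the random network nothing needs to be added (Lemma 7).

## Supplementary Materials

### Formal Definitions

Fix $0<\varepsilon\le1/10$. Except in the proof of Theorem 1, limits are taken as $K\to\infty$, and "with high probability" means with probability $1-o(1)$. The lemmas concern times up to $2H$, and Lemmas 1–6 assume (C1)–(C3). Constants $c,C>0$ depend only on the fixed model parameters, not on $\varepsilon$. Note that $L$, $H$ and $e^{v}$ are all $K^{o(1)}$.

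Let $t_1<t_2<\cdots$ be the rings of the hipster's clock, and put $t_0=0$. She wears style $h_n$ during $I_n=[t_n,t_{n+1})$. Call $I_n$ *regular* if its length is between $1/\sqrt{\ln\ell}$ and $\sqrt{\ln\ell}$.

We use four increasing time scales:

$$\tau_0=(\ln\ell)^2,\qquad\tau_1=\ell^{2/5},\qquad\tau_2=2v,\qquad\tau_3=\ell^2.$$

Let $R_k(t)$ be the smallest interval containing the styles she wore during $[t-\tau_k,t)\cap[0,\infty)$, with $R_k(0)=\{h_0\}$. Its length is $|R_k(t)|$.

A style is *vacant* if no member of $O$ wears it, and *crowded* if more than $L^2$ members do. Whenever a vacant style exists, no crowded style is a best reply for the hipster.

Comparison with a nearby style worn by no neighbor gives three facts.

**(F1)** An ordinary person's best replies lie within $\Delta+1$ of his neighbors' mean, and within $3/2$ if he has two neighbors.

**(F2)** Anyone's best replies lie within $1$ of the interval spanned by the styles of that person's neighbors.

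**(F3)** If a person's only neighbor wears $s$, his best replies are those of $s-1,s+1$ that lie in the range.

Attach to each ring an independent uniform *mark* in $[0,1]$, used to choose among the best replies listed in increasing order. An ordinary person has at most $\Delta+2$ best replies. A *high* mark, one above $1-1/(\Delta+2)$, therefore selects the highest whenever he moves. *Low* marks are defined symmetrically.

### Supplementary Results and Proofs

#### Proof of Theorem 1

The reflection $s\mapsto L-s$ preserves the law of the process, so $\mathbb E x_i(t)=L/2$.

Let $\Delta$ bound the out-degrees. Information reaches $i$ from distance $r$ by time $t$ only if $r$ clocks ring in order along some path. This has probability at most $(\Delta t)^r/r!$. Outside that event, $x_i(t)$ is determined by the initial styles, clocks and marks within distance $r$ of $i$. For fixed $r$, each such ball meets only $N^{o(1)}$ others. Letting $N\to\infty$ and then $r\to\infty$ shows that the variance of the mean style tends to zero.

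Each ring changes the mean by at most $L/N$, so a fine time grid gives uniform convergence. ∎

#### The hipster's clock

**Lemma 1.** *With high probability, every $I_n$ has length between $H^{-2}$ and $\tau_1$. Moreover, every time interval of length $s\ge\tau_1$ contains at most $(1+\varepsilon)s$ of the hipster's rings and at least $(1-\varepsilon)s$ regular intervals $I_n$.*

*Proof.* The lengths are independent unit exponentials, and with high probability at most $5H$ of them matter. A union bound gives the first statement.

Each $I_n$ is regular with probability $1-o(1)$. Apply Chernoff bounds to the total length and the number of regular intervals in each block of between $\tau_1/2$ and $3\tau_1$ consecutive intervals. The failure probabilities are exponentially small in $\tau_1$, and $\ln H=o(\tau_1)$. This proves the second statement for $\tau_1\le s\le2\tau_1$. Longer intervals can be cut into pieces of such lengths. ∎

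#### Society follows the hipster

Define the *trace* from an ordinary person $i$ at time $t$ as follows. Go back in time to his last ring, step to a uniformly random neighbor, and repeat. Stop on reaching the hipster, on reaching time zero, or after $n_0$ steps. Let $Y$ be the style of the person reached, at the time the trace stops.

Write $\mathsf E$ for the average over the trace's choices, with the history of the game held fixed. After each ring a person wears a best reply, so (F1) gives

$$|x_i(t)-\mathsf E Y|\le(\Delta+1)n_0.\tag{2}$$

The people visited form the beginning of an attention walk. When we also average over ordinary people's clocks, the waiting times are independent unit exponentials, because the trace always examines an earlier, unexplored period.

Put $D=(\Delta+1)n_0+w+2=O(\ell)$. Let $O^+$ be the set of ordinary people reachable from $O$ in at most $2v$ steps without passing through the hipster.

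**Lemma 2.** *Each follower, with probability at least $1-e^{-c\ell^2}$, is within $D$ of $R_3(t)$ at all times $t$. With high probability this holds for all members of $O^+$ at once.*

*Proof.* The probability that $n_0$ exponential waiting times sum to more than $\tau_3/2$ is exponentially small in $\ell^2$. Apply Markov's inequality and sum over the follower's rings, whose expected number is $2H$. With probability $1-e^{-c\ell^2}$, the trace from each of these rings has conditional probability at most $1/L$ of going back more than $\tau_3/2$. We may also assume that he never waits more than $\tau_3/2$ for a ring.

The trace exhausts its $n_0$ steps without reaching the hipster with probability at most $1/L$. Hence, at every time $t$, the style $Y$ is within $w$ of $R_3(t)$ except with conditional probability $2/L$. Equation (2) gives the first claim.

By (C2), $\Pr(T_i>n_0)\le2/K$ for $i\in O$. An attention walk follows a given path of at most $2v$ steps with probability at least $\Delta^{-2v}$. Thus $\Pr(T_j>n_0)\le2\Delta^{2v}/K\le1/L$ for $j\in O^+$. All members of $O^+$ are followers, and there are at most $K^{1+o(1)}$ of them. A union bound finishes the proof. ∎

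By Lemma 2 and (F2),

$$h_n\text{ is within }D+1\text{ of }R_3(t_n).\tag{3}$$

#### The ratchet

**Lemma 3.** *With high probability the following statements hold, for as long as a vacant style has existed at every ring of the hipster.*

*(a) For $n\ge1$, $|h_n-h_{n-1}|\ge35$, and $h_n$ is at distance more than $17$ from $R_2(t_n)$.*

*(b) Suppose $t_n\ge\tau_2$, $I_n$ is regular, and $h_n>h_{n-1}$. Then she chooses no style in $(h_n,\,h_n+(1-\varepsilon)v]$ during $[t_{n+1},t_{n+1}+\tau_2]$. The mirror statement holds if $h_n<h_{n-1}$.*

*(c) For $t\ge2\tau_2$, $|R_2(t)|\ge v^2/2$.*

*Proof.* Condition on $h_0$ and on a clock for the hipster that satisfies Lemma 1. We first show that each pattern of rings in a certain list occurs in many chains or combs. We then choose patterns to suit her actual moves. This avoids any assumption that her moves are independent of the people she observes.

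*Step 1: scripts.* A *script* at index $n$ prescribes rings for the members of a chain or comb. Unless stated otherwise, the prescribed rings have high marks, and members have no other rings in the intervals $I_j$ mentioned. Every script also requires that the last member not ring during $[t_{n+1},t_{n+1}+\tau_2]$. There are three kinds, each with a mirror version using low marks.

* *Start script* ($n=0$). All members of a chain of length at most $34$ start at $h_0$. During $I_0$, either nobody rings, or the second member (if any) rings and then all members ring in order.
* *Comb script* ($n\ge1$). All members of a comb ring in order during $I_{n-2}$, and again during $I_{n-1}$. They do so once more during $I_n$, except that only a prescribed subset of the fans ring. When $n=1$, the first pass is replaced by the requirement that all members start at $h_0$.
* *Chain script* ($t_n\ge\tau_2$ and $I_n$ regular). The chain has length $r\le(1-\varepsilon)v$. During $[t_n-\tau_2,t_n)$, its rings include one by each member in order; other rings and arbitrary marks are allowed in this period. During $I_n$, all members ring in order.

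Among $k$ people, in a period of length $s$, a given sequence of $k'$ rings with high marks and no other rings has probability

$$\frac{e^{-ks}}{k'!}\left(\frac{s}{\Delta+2}\right)^{k'}.\tag{4}$$

For start and comb scripts, $k,k'=O(\ell^{1/3})$ and $H^{-2}\le s\le\tau_1$, so (4) is $K^{-o(1)}$. The requirements on initial styles and on the last member's silence also cost $K^{-o(1)}$.

For a chain script, the preliminary rings occur with probability at least $1/2$, by Markov's inequality for a sum of at most $v$ exponentials. Since $r!\le\ell^r\le K^{1-\varepsilon}$ and $I_n$ is regular, (4) is at least $K^{-1+\varepsilon-o(1)}$.

Disjoint copies follow a script independently. By (C3), each script is followed on average by at least $K^{\varepsilon-o(1)}$ copies ending in $O$. There are only $K^{o(1)}$ scripts. By a Chernoff bound, with high probability **every script is followed by more than $L^2$ disjoint copies ending in $O$**. The rest of the proof is deterministic.

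*Step 2: filling the gaps.* Put $F_0=[h_0-34,h_0+34]$. For $n\ge1$, put

$$F_n=\begin{cases}[h_{n-1}+17,\ h_n+34]&\text{if }h_n>h_{n-1},\\ [h_n-34,\ h_{n-1}-17]&\text{if }h_n<h_{n-1}.\end{cases}$$

We claim that, if her first $n$ moves have size at least $35$, every style in $F_n$ is crowded throughout $[t_{n+1},t_{n+1}+\tau_2]$.

For $n=0$, the silent start script leaves its last member at $h_0$. In the other start script, the extra ring moves the second member to $h_0+1$. By (F3), member $j$ then moves to $h_0+j$ when his turn comes. These scripts and their mirrors cover the styles in $F_0$.

For $n\ge1$, assume by symmetry that $h_n>h_{n-1}$. Give each fan of a comb an *ideal value*, namely the hipster's style at his last ring. Give each spine member the average of his two neighbors' ideal values. After a pass, fans are within $1$ of their ideal values. By (F1) and induction, spine members are within $4$ of theirs, since $(4+1)/2+3/2=4$.

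The final style $y$ of $c_m$ is the same in all copies that follow a comb script at index $n$ with high marks and a given subset of fans, whatever their tail length. To see this for $n\ge2$, note that the first pass leaves fans and spine within $4$ of $h_{n-2}$. In the second pass, their best replies are within $4$ of $h_{n-1}$. Each must therefore move, and he takes his highest best reply. Their styles now agree across copies, and the third pass preserves this agreement. For $n=1$, they agree from the start.

The ideal value of $c_m$ gives weight $2^{-m}$ to $c_0$ and weight $2^{j-1-m}$ to $f_j$. By choosing the subset of fans, we can make it equal to

$$h_{n-1}+k2^{-m}(h_n-h_{n-1})$$

for any integer $0\le k\le2^m$. Since $2^m\ge L$, we can place $y$ within $5$ of any point of $[h_{n-1},h_n]$.

Given a style $s\in F_n$, aim at $\min(s-5,h_n)$. Then

$$y\ge h_{n-1}+7\qquad\text{and}\qquad0\le s-y\le39.$$

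Use the combs with tail length $s-y$. Before the last pass, $e_j$ wears a style at most $h_{n-1}+4+j\le y+j-3$. Inductively, his neighbor wears $y+j-1$ when he rings. He is not at a best reply, so he moves to $y+j$. The last member therefore ends at $s$ and stays there for the required time. This proves the claim.

*Step 3: proof of (a).* We use induction on the number of moves. The first move leaves $F_0$, so it satisfies (a).

Suppose (a) holds through move $n\ge1$. Each $F_j$ with $j\le n$ contains $[h_j-17,h_j+17]$, and consecutive sets $F_j$ intersect. Take their union over those $j\le n$ for which $I_j$ meets $[t_{n+1}-\tau_2,t_{n+1})$. This union includes $F_{n-1}$ and $F_n$. It is an interval containing both the $17$-neighborhood of $R_2(t_{n+1})$ and $[h_n-34,h_n+34]$. All its styles are crowded at time $t_{n+1}$, so $h_{n+1}$ lies outside it.

*Step 4: proof of (b) and (c).* After the preliminary ring of member $j$ in a chain script, and until time $t_n$, his style is at most $\max R_2(t_n)+j$. This follows from (F3) by induction on $j$. By (a), this bound is at most $h_n+j-18$. During $I_n$, member $j$ must therefore move, and he goes to $h_n+j$. Using every length $r\le(1-\varepsilon)v$ for which $h_n+r\le L$ proves (b).

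The period $[t-\tau_2,t)$ contains at least $2(1-\varepsilon)v$ regular intervals. At least half begin with moves in the same direction, say upward. By (a) and (b), their styles increase in steps of at least $(1-\varepsilon)v$. Hence

$$|R_2(t)|\ge\bigl((1-\varepsilon)v-1\bigr)(1-\varepsilon)v\ge v^2/2.\qquad∎$$

#### Starting a sweep

Start a trace at time $t$ from a uniformly random member of $O$. Let $Q(t,s)$ be the probability, given the clocks, that it fails to end at the hipster or at time zero within elapsed time $s$. Failure requires either fewer than $s/2$ rings along the trace or an attention walk longer than $\lceil s/2\rceil$. A Poisson tail bound and (C2) give

$$\mathbb E\,Q(t,s)\le3\ell e^{-cs}\qquad(0\le s\le\tau_1).\tag{5}$$

Call a ring $t_n\ge\tau_3$ an *upper record* if $h_n\ge\max R_3(t_n)$, and a *lower record* if $h_n\le\min R_3(t_n)$. Call it *lucky* if $Q(t,t-t_n)\le1/10$ at every ring $t$ of the hipster in $(t_n,t_n+\tau_1]$. Informally, her neighbors catch up with her before she revises again.

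Choose a starting ring, and choose upper records, lower records, or both. The first *trial* is the first chosen record at or after the starting ring. Each later trial is the first chosen record more than $\tau_1$ after the previous trial.

**Lemma 4.** *There is $B\le\ell^C$ such that, with high probability, $Q(t_n,\tau_1)\le1/L$ at every ring of the hipster, and every sequence of $B$ trials defined above contains a lucky one.*

*Proof.* The hipster's clock is independent of the clocks that determine $Q$. The first claim follows from (5) and Markov's inequality, since $\ell HLe^{-c\tau_1}\to0$.

Whether $t_n$ is lucky depends only on the clocks during $(t_n,t_n+\tau_1]$. Put $s_0=C_1\ln\ell$. With probability $\ell^{-C_1}$, the hipster does not ring during the first $s_0$ time units. Given this, the expected number of later rings that violate luck is at most

$$\int_{s_0}^{\tau_1}30\ell e^{-cs}\,ds\le\frac12$$

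when $C_1$ is large enough. So, given the past, a ring is lucky with probability at least $\ell^{-C_1}/2$.

Trials are stopping times, and the luck of each is decided before the next. With $B=\lceil2\ell^{C_1+1}\rceil$, the probability of $B$ unlucky trials is at most $e^{-\ell}$. Take a union bound over the $O(H)$ starting rings and the three choices of records. ∎

From now on we assume the conclusions of Lemmas 1–4. Lemmas 5 and 6 apply for as long as vacant styles exist. We verify that they always do in the proof of Theorem 3.

#### Momentum

**Lemma 5.** *After a lucky upper record, every ring of the hipster is an upper record and raises her style, until her style is at least $L-D$. The mirror statement holds after a lucky lower record.*

*Proof.* Let $t_n$ be the lucky record. Let $t$ be a later ring, and suppose the claim holds before $t$. Her current style is then $h=\max R_3(t)$. Suppose $h<L-D$. By Lemma 2, the style $h+D+1$ is vacant, and her neighbors' mean $\mu$ is at most $h+D$.

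Write $R_2(t)=[h-\rho,h]$. Lemma 3(c) gives $\rho\ge v^2/2$. By (3) and Lemma 1, every style she has worn since time $\max(t_n,t-\tau_1)$ is at least $h-2\tau_1(D+1)$.

The trace from a uniformly random member of $O$ ends at one of these styles with probability at least $9/10$. This follows from luck if $t\le t_n+\tau_1$, and from Lemma 4 otherwise. Lemma 4 also shows that the trace ends in $R_2(t)$ except with probability $1/L$. Averaging (2) over $O$ gives

$$\mu\ge h-2\tau_1(D+1)-\frac{\rho}{10}-1-D\ge h-\frac{\rho}{5},$$

because $\tau_1D=O(\ell^{7/5})=o(v^2)$.

The vacant style $h+D+1$ is therefore within $\rho/4$ of $\mu$. Every style below $R_2(t)$ is at least $4\rho/5$ from $\mu$, so none is a best reply. Lemma 3(a) excludes $R_2(t)$ itself. She must move above $h$. ∎

A *sweep* is the period described in Lemma 5, from the lucky record until she is within $D$ of the end of the range.

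#### The speed of a sweep

**Lemma 6.** *With high probability, for all $t<t'$ in a sweep,*

$$\Bigl|\,|x_0(t')-x_0(t)|-v(t'-t)\Bigr|\le3\varepsilon v(t'-t)+\ell^2.$$

*Proof.* Consider an upward sweep. By Lemma 3(b), each regular interval within it ends with a move of at least $(1-\varepsilon)v$. Lemma 1 gives

$$x_0(t')-x_0(t)\ge(1-\varepsilon)^2v(t'-t-\tau_1).$$

For the upper bound, put $r=\lceil(1+\varepsilon)v\rceil$. Given a ring $t_j$, consider sequences of $r$ ordinary people that start in $O$, in which each observes the next, together with decreasing ring times for them in $(t_j-\tau_0,t_j)$. Their expected number is at most

$$K\frac{(\Delta\tau_0)^r}{r!}=K^{-\varepsilon+o(1)}.$$

With high probability, no such sequence exists for any $j$.

Suppose $t_j-\tau_0$ and $t_j$ lie in the sweep. Start from any member of $O$ at time $t_j$. Go back to his last ring, pass to the neighbor who then wore the highest style, and repeat. By (F2), each step lowers the style by at most one. In fewer than $r$ steps we reach either the hipster or a member of $O^+$ at time $t_j-\tau_0$. Lemma 2 and one more use of (F2) give

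$$h_j\le\max\{h_{j-1},\ x_0(t_j-\tau_0)+D\}+r.\tag{6}$$

Apply (6) repeatedly, starting from the last ring at or before $t'$, until the current ring precedes $t+\tau_0$. Each application passes to an earlier ring. Each use of the second term goes back by at least $\tau_0$. By Lemma 1 and (3),

$$x_0(t')-x_0(t)\le\left((1+\varepsilon)r+\frac{D}{\tau_0}\right)(t'-t)+O(\tau_1D).$$

Since $D/\tau_0=o(v)$, the two bounds prove the lemma. ∎

#### Proof of Theorem 3

In the first pause, hold trials at records of both kinds, starting from the first ring after $\tau_3$. After an upward sweep, hold trials at lower records. After a downward sweep, hold them at upper records. A pause ends at its first lucky trial, and Lemma 5 supplies the next sweep. We must bound the width and duration of the pauses.

*Width.* A pause contains at most $B$ trials, by Lemma 4. It therefore contains at most $B(2\tau_1+1)$ records of the chosen kind. Only a record can take the hipster outside $R_3$. By (3), the chosen records extend her range by at most

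$$G=B(2\tau_1+1)(D+1)$$

in total.

Up to time $\tau_3$ she stays within $\ell^4$ of $h_0$, again by (3). During the first pause she thus stays within $\ell^4+G$ of $h_0$. If a later pause begins with $R_3\subseteq[L-W_0,L]$, then $R_3\subseteq[L-W_0-G,L]$ throughout it. The lower end of the range is symmetric.

During a sweep she travels at most $\ell^4$ in any period of length $\tau_3$. So $|R_3|$ exceeds the bound from the preceding pause by at most $\ell^4$. Once the sweep has lasted $\tau_3$, we have $|R_3|\le\ell^4$.

The second pause therefore has $W_0=O(\ell^4+G)$. If $a$ is large enough, the second sweep covers at least $L/2>\ell^4$ styles, so it lasts longer than $\tau_3$. The next pause then has $W_0\le\ell^4+2D+1$, and the same argument applies to all later pauses. Hence there is $W=O(\ell^4+G)$ such that $|R_3(t)|\le W$ at all times, and $R_3$ stays in one interval of length $W$ throughout each pause.

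For large $a$ we have $W+2D<L$, so Lemma 2 provides a vacant style. This reasoning is not circular. The bound on $R_3(t_n)$ uses only moves before $t_n$, so vacancy follows by induction over the rings.

*Duration.* Suppose lower records are among the chosen kind; the other case is symmetric. While no lower record occurs, each new style is strictly above $\min R_3$. The hipster rings at least once every $\tau_1$ time units. Thus $\min R_3$ rises by at least one every $2\tau_3$ time units. It can rise by at most $W$ in total, so successive trials are at most $\tau_1+2\tau_3(W+1)$ apart. A pause therefore lasts $O(B\tau_3W)$.

All these bounds are fixed powers of $\ell$, with exponents independent of $L$ and $\varepsilon$. Choose $a$ larger than those exponents. Statements 1 and 2 follow. Statement 3 is Lemma 6, applied with $\varepsilon/3$. Statement 4 follows from Lemma 2, the bound $|R_3|\le W$, and Markov's inequality for the fraction of followers who violate Lemma 2. ∎

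#### Random networks

**Lemma 7.** *There is a constant $A$ such that, if $N\ge K^3$ and $L\le H$, the network of Definition 2 satisfies (C1)–(C3) with high probability, and all but $o(N)$ people are followers.*

*Proof.* Condition (C1) holds by construction.

Reveal the network along an attention walk. From a new ordinary person, the walk steps to the hipster with probability at least $\alpha/\Delta$, and otherwise to a uniformly random other ordinary person. Averaging over the network,

$$\mathbb E\Pr(T_i>n)\le e^{-\alpha n/\Delta}+\frac{n^2}{N-1}.\tag{7}$$

Take $A\ge2\Delta/\alpha$. Markov's inequality, summed over $n\le\ell^2$, bounds the probability that (C2) fails by

$$\frac1\ell\sum_{n\ge0}e^{-\alpha n/(2\Delta)}+O\!\left(\frac{K^2\ell^6}{N}\right)=o(1).$$

Taking $n=n_0$ in (7) shows that the expected fraction of non-followers is $O(L\ell^2/K^3)=o(1)$.

For (C3), fix one of the required shapes. It has at most $v$ members. For each member of $O$ in turn, reveal links to test whether he is the last member of a copy. Abandon the test as soon as the links differ from the shape, or lead to a member of $O$ or to an ordinary person already encountered.

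At most $K(\Delta v+1)=o(N)$ people are encountered in all. Since $p_1,p_2>0$ and $0<\alpha<1$, each test succeeds with conditional probability at least $c_1^{\,v}$ for a constant $c_1>0$. Successful copies are disjoint. A Chernoff bound and a union bound over the $O(v)$ shapes give at least $Kc_1^{\,v}/2$ copies of each, with high probability. Increasing $A$ gives (C3). ∎

#### Proof of Theorem 2

By Lemma 7, Theorem 3 applies with high probability. Take $b=2a$, and let $\sigma$ be the direction of the first sweep. Apply Theorem 3 with a small accuracy $\delta$, measuring styles in units of $L$ and time in units of $L/v$.

Since $v\ell^a=o(L)$, each pause has vanishing width and duration in these units. Up to a vanishing additive error, each sweep has speed between $1-\delta$ and $1+\delta$, and it ends at $0$ or $1$. Only $O(M+1)$ sweeps occur by rescaled time $M$. The hipster's rescaled path is therefore within $O((M+1)\delta)+o(1)$ of the unit-speed path that starts at $x_0(0)/L$ in direction $\sigma$ and reflects at $0$ and $1$. That path is the stated triangle wave.

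All but $(\delta+o(1))N$ people stay within $\ell^a=o(L)$ of her. Taking $\delta$ small in terms of $M$ and $\varepsilon$ completes the proof. ∎
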